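# The Higher Split Closures of a Convex Body

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dadush, Dey and Vielma proved that finitely many split disjunctions define the split closure of a strictly convex body. That closure need not be strictly convex, so their theorem cannot be iterated. We study the higher split closures in the pure integer case. We show that the second split closure of every strictly convex body is finitely defined, and that this is best possible: there is a rational ellipsoid in $\mathbb{R}^5$ whose third split closure is not semialgebraic. We also show that such failures are exceptional. If a convex function on $\mathbb{R}^n$ has bounded sublevel sets on a rational polyhedron, then at every level outside a closed countable set, all split closures of the sublevel set are finitely defined. Both positive results follow from one sufficient condition for arbitrary compact convex sets.

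*Keywords:* Split Closure, Split Rank, Non-Linear Integer Programming

## 1. Introduction

Cutting plane methods work in rounds, and each round is applied to the relaxation left by the previous one. A finite description of one round is therefore most useful when it can be repeated. We ask whether this is so for split cuts on nonlinear convex sets. All variables in this paper are integer variables.

**Definition 1.1.** *A split is an affine function $\ell(x)=\langle\pi,x\rangle-\pi_0$ with $(\pi,\pi_0)\in\mathbb{Z}^n\times\mathbb{Z}$. For a compact convex set $K\subseteq\mathbb{R}^n$ and a set $D$ of splits, let*
$$K^\ell=\operatorname{conv}\{x\in K:\ell(x)\le 0\text{ or }\ell(x)\ge1\},\qquad SC_D(K)=K\cap\bigcap_{\ell\in D}K^\ell .$$
*The split closure $SC(K)$ is obtained by taking all splits. Put $SC^0(K)=K$ and $SC^k(K)=SC(SC^{k-1}(K))$. The $k$-th split closure is finitely defined if $SC^k(K)=SC_D(SC^{k-1}(K))$ for some finite $D$.*

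Cook, Kannan and Schrijver [10] proved that the split closure of a rational polyhedron is again a rational polyhedron; see [1, 2, 14, 21] for other proofs and [4] for recent bounds on size and rank. Their theorem can be iterated. So can the theorem that the Chvátal-Gomory closure of a compact convex set is a rational polytope [13, 6].

The situation for nonlinear split cuts is different. Dadush, Dey and Vielma [12] proved that the first split closure of a strictly convex body is finitely defined, and showed that it need not be a polytope. (A *strictly convex body* is a full dimensional compact convex set with no segment in its boundary.) Later work gave formulas for split cuts of quadratic sets [17] and showed that the split closure commutes with passing to a face [11]. We know of no earlier finiteness result that covers the later rounds. We determine how far the theorem of [12] extends.

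**Theorem 1.2.** *The second split closure of every strictly convex body is finitely defined.*

**Theorem 1.3.** *For every sufficiently large integer $M$, the third split closure of the ellipsoid*
$$\Big\{(s,t,u,y,z)\in\mathbb{R}^5:\ \frac{7y^2}{M^2}+s(s-t)+u(u-1)+11t(t-2)+2(z-t)(z-t-1)\le0\Big\}$$
*is not semialgebraic. In particular, it is not finitely defined.*

The next theorem shows that this can happen only at exceptional radii. It needs neither strict convexity nor smoothness, and it covers all rounds.

**Theorem 1.4.** *Let $P\subseteq\mathbb{R}^n$ be a rational polyhedron and let $g:\mathbb{R}^n\to\mathbb{R}$ be convex. Suppose that $K(r)=\{x\in P:g(x)\le r\}$ is bounded for every $r$. Then there is a closed countable set $E\subseteq\mathbb{R}$ such that, for every $r_0\notin E$, all split closures of $K(r_0)$ are finitely defined. The same finite sets of splits work for all $r$ in a neighborhood of $r_0$. If $g$ is a polynomial with rational coefficients, then $E$ consists of algebraic numbers.*

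Taking $g$ to be a gauge, we see that all split closures of a full dimensional compact convex set become finitely defined after a suitable, arbitrarily small dilation.

A set is *conic quadratic representable* if it is a projection of an affine section of a product of Lorentz cones. For compact sets, this property is preserved by intersection with halfspaces, by finite intersections, and by convex hulls of finite unions [3]. Such sets are semialgebraic. Hence we obtain the following.

**Corollary 1.5.** *If a strictly convex body is conic quadratic representable, then so are its first two split closures, but its third need not be. If $r\notin E$ in Theorem 1.4 and $K(r)$ is conic quadratic representable, then so are all its split closures.*

Theorems 1.2 and 1.4 come from a condition on the way $K$ meets its Chvátal-Gomory closure $CG(K)$. A polytope is *integral* if its vertices are integer, and its *barycenter* is the average of its vertices. We count a polytope among its own faces.

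**Definition 1.6.** *A point $p\in K$ is sharp if there are a rational affine subspace $L\ni p$ and an affine function $\psi$ vanishing on $L$ such that $K$ contains a neighborhood of $p$ in $L$ and*
$$\operatorname{dist}(x,K\cap L)\le\psi(x)\qquad\forall x\in K.$$

**Theorem 1.7.** *Let $K\subseteq\mathbb{R}^n$ be compact and convex. If the barycenter of every non-integral face of $CG(K)$ is a sharp point of $K$, then $SC(K)$ is finitely defined.*

The inequality in Definition 1.6 is a weak sharp minimum condition [7]; related error bounds for faces appear in [16]. As in [12], we use $CG(K)$ as a polytope on which to compare cuts. We also use the mixed integer rounding form of a split cut [18]. Our main step is a substitute, for convex sets, for the reduction of the multipliers of such a cut modulo integers [8, 14].

## 2. Proof of Theorem 1.7

Let $\mathcal{A}$ be the space of affine functions on $\mathbb{R}^n$, with the Euclidean norm of the coefficients. Let $\mathcal{A}_{\mathbb{Z}}$ be the lattice of splits, and let $K^+=\{\alpha\in\mathcal{A}:\alpha\ge0\text{ on }K\}$. We write $B(p,\rho)$ for a closed ball.

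The set $CG(K)$ is defined by the cuts $\ell\le0$, where $\ell$ ranges over the splits with $\ell<1$ on $K$. Each such cut is valid for $K^\ell$, so $SC(K)\subseteq CG(K)$.

**Theorem 2.1** ([13]; see also [6])**.** *Let $K$ be compact and convex. Then $CG(K)$ is a rational polytope contained in $K$, and finitely many of the cuts define it. Moreover, $CG(K)\cap F=CG(F)$ for every exposed face $F$ of $K$.*

**Lemma 2.2.** *Let $K$ be compact and convex. If $\alpha,\beta\in K^+$, $0<\theta<1$ and $\ell=\alpha-\beta+\theta$ is a split, then*
$$\frac{\alpha}{1-\theta}+\frac{\beta}{\theta}\ge1\tag{1}$$
*on $K^\ell$. Conversely, every $x\in K\setminus SC(K)$ violates an inequality of this form.*

*Proof.* On $K$, if $\ell\le0$ then $\beta\ge\theta$, and if $\ell\ge1$ then $\alpha\ge1-\theta$. This proves (1).

Let $x\in K\setminus K^\ell$. Choose $c\in\mathcal{A}$ with $c(x)<0$ and $c>0$ on $K^\ell$. The compact convex set $\{(\ell(q),c(q)):q\in K\}$ misses the nonpositive quadrant. Strict separation gives $\mu_0>0$ with $c+\mu_0\ell\in K^+$. Likewise $c+\mu_1(1-\ell)\in K^+$ for some $\mu_1>0$. Put
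$$\alpha=\frac{c+\mu_0\ell}{\mu_0+\mu_1},\qquad\beta=\frac{c+\mu_1(1-\ell)}{\mu_0+\mu_1},\qquad\theta=\frac{\mu_1}{\mu_0+\mu_1}.$$
Then $\alpha-\beta+\theta=\ell$. The left side of (1) is $1+c/\mu_0+c/\mu_1$, which is less than $1$ at $x$. □

We need to keep track of constants. Say that $K$ is *$(L,\gamma)$-sharp at $p$* if Definition 1.6 holds with
$$\|\psi\|\le\gamma,\qquad L\cap B(p,1/\gamma)\subseteq K\subseteq B(0,\gamma).$$

**Lemma 2.3.** *There is a constant $\kappa$, depending only on $L$ and $\gamma$, with the following property. If $K$ is $(L,\gamma)$-sharp at $p$ and $\alpha\in K^+$, then some $\alpha'\in K^+$ satisfies*
$$\alpha'-\alpha\in\mathcal{A}_{\mathbb{Z}},\qquad\alpha'=\alpha\text{ on }L,\qquad\|\alpha'\|\le\kappa(1+\alpha(p)).$$

*Proof.* Let $\alpha_0$ be the composition of $\alpha$ with the orthogonal projection onto $L$. Since $\alpha\ge0$ on $L\cap B(p,1/\gamma)$, the gradient of $\alpha_0$ has norm at most $\gamma\alpha(p)$. Since $\alpha_0\ge0$ on $K\cap L$, sharpness gives $\alpha_0+\gamma\alpha(p)\psi\in K^+$.

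The affine functions vanishing on $L$ form a rational subspace $\mathcal{A}_L$. Let $\rho$ be the covering radius of the lattice $\mathcal{A}_L\cap\mathcal{A}_{\mathbb{Z}}$ in $\mathcal{A}_L$, and put $\alpha_1=\alpha_0+(\gamma\alpha(p)+\rho)\psi$. As $\alpha-\alpha_1\in\mathcal{A}_L$, there is $e\in\mathcal{A}_L$ with $\|e\|\le\rho$ and $\alpha-\alpha_1-e\in\mathcal{A}_{\mathbb{Z}}$. For $x\in K$ we have
$$|e(x)|\le\rho\operatorname{dist}(x,L)\le\rho\psi(x).$$
Thus $\alpha'=\alpha_1+e$ has the required properties. □

**Proposition 2.4.** *Fix a rational polytope $Q$, a number $\gamma$, and a rational affine subspace $L_G$ for each non-integral face $G$ of $Q$. There is a finite set $D$ of splits such that*
$$Q\cap SC_D(K)=Q\cap SC(K)$$
*for every compact convex $K\supseteq Q$ that is $(L_G,\gamma)$-sharp at the barycenter of each non-integral face $G$.*

*Proof.* Let $v$ be the number of vertices of $Q$. Choose $\kappa'\ge1$ so that Lemma 2.3, applied at any of the barycenters $p$ in the statement, gives $\alpha'\le\kappa'(1+\alpha(p))$ on $Q$.

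Let $x\in Q\setminus SC(K)$ violate (1) for the triple $(\alpha,\beta,\theta)$. By barycentric subdivision, $x\in\operatorname{conv}\{p_0,\dots,p_d\}$, where $p_i$ is the barycenter of $G_i$ and $G_0\subset\dots\subset G_d=Q$ is a chain of faces. Put $a_i=\alpha(p_i)$ and $a_{-1}=0$. Since $\alpha\ge0$ on $Q$, we have $a_i\le va_j$ whenever $i\le j$.

Let $i\in\{-1,\dots,d-1\}$ be the first index with $a_{i+1}>v\kappa'(1+a_i)$, and let $i=d$ if there is none. Then $a_i$ is bounded by a constant depending only on $n$, $v$ and $\kappa'$. Also,
$$a_j>\kappa'(1+a_i)\ge1\qquad\forall j>i.\tag{2}$$
Hence (1) holds at $p_j$ for $j>i$. If $i=-1$ or $G_i$ is integral, then (1) also holds at $p_j$ for $j\le i$, since these points are convex combinations of integer points of $K$. Then (1) holds at $x$, a contradiction.

So $G_i$ is non-integral. Apply Lemma 2.3 at $p_i$ to obtain $\alpha'$, whose norm is bounded independently of $K$ and $x$. The function $\psi$ of Definition 1.6 is nonnegative on $G_i$ and vanishes at $p_i$, so it vanishes on $G_i$. Thus $G_i\subseteq L_{G_i}$, and $\alpha'(p_j)=\alpha(p_j)$ for $j\le i$. By (2), $\alpha'(p_j)\le\alpha(p_j)$ for $j>i$. Therefore $\alpha'(x)\le\alpha(x)$, and $x$ violates (1) for $(\alpha',\beta,\theta)$.

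The same argument now replaces $\beta$ by a function $\beta'$ of bounded norm. Then $\ell'=\alpha'-\beta'+\theta$ is a split of bounded norm, and $x\notin K^{\ell'}$. Let $D$ consist of all splits within this bound. □

*Proof of Theorem 1.7.* Apply Proposition 2.4 with $Q=CG(K)$, and add to $D$ finitely many splits whose cuts define $Q$. □

## 3. Proofs of Theorems 1.2 and 1.4

We use Hoffman's bound [15]: the distance from a point to a nonempty polyhedron is at most a constant times the violation of its defining system.

**Lemma 3.1.** *If $P$ is a rational polyhedron and $C$ is compact and convex, then every $p\in P\cap\operatorname{int}C$ is a sharp point of $P\cap C$.*

*Proof.* Let $P_0$ be the smallest face of $P$ containing $p$, and let $L=\operatorname{aff}P_0$. Let $\psi_0$ be the sum of the slacks of the inequalities that are tight on $P_0$. Choose $\rho>0$ with $B(p,\rho)\subseteq C$. For $x\in P\cap C$, Hoffman's bound gives $x'\in P_0$ with $\delta:=\|x-x'\|=O(\psi_0(x))$. If $\delta>0$, then
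$$\frac{\rho x'+\delta p}{\rho+\delta}=\frac{\rho x+\delta\big(p+\rho(x'-x)/\delta\big)}{\rho+\delta}$$
lies in $P_0\cap C$ and is at distance $O(\delta)$ from $x$. Take $\psi$ to be a large multiple of $\psi_0$. □

**Lemma 3.2.** *Let $K$ be compact and convex, and let $G$ be a face of $CG(K)$. If the barycenter of $G$ lies in an exposed face $F$ of $K$ with $\dim F\le1$, then $G$ is integral.*

*Proof.* By Theorem 2.1, $G$ is a face of $CG(F)$. It suffices to show that every vertex $p$ of $CG(F)$ is integer. This is clear if $F$ lies on a line through two integer points, or if $F$ is a point.

Otherwise let $d$ be the direction of the segment $F$, and suppose that the rational point $p$ is not integer. If $d$ is a rational direction, then the line through $F$ has no integer point. The integer Farkas lemma [20] gives $\pi\in\mathbb{Z}^n$ with $\langle\pi,d\rangle=0$ and $\langle\pi,p\rangle\notin\mathbb{Z}$. If $d$ is not a rational direction, then the values $\langle\pi,d\rangle$ are dense in $\mathbb{R}$ as $\pi$ ranges over any coset of a finite index subgroup of $\mathbb{Z}^n$. We can therefore fix a nonzero fractional part of $\langle\pi,p\rangle$ and make $|\langle\pi,d\rangle|$ arbitrarily small. In both cases a Chvátal-Gomory cut for $F$ removes $p$, a contradiction. □

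*Proof of Theorem 1.2.* Let $C$ be a strictly convex body. By [12, Theorem 1.3], $K:=SC(C)=SC_D(C)$ for some finite $D$. We may assume that $K\ne\emptyset$. Call $\ell\in D$ *two-sided* if $C$ meets both $\{\ell\le0\}$ and $\{\ell\ge1\}$. For every other $\ell\in D$, the set $C^\ell$ is $C$ or its intersection with a rational halfspace. Thus $K=P\cap C'$, where $P$ is a rational polyhedron and $C'$ is the intersection of $C$ with the sets $C^\ell$ for two-sided $\ell$.

Let $\ell$ be two-sided. By strict convexity, a nonzero linear function has a unique maximizer on $C\cap\{\ell\le0\}$ unless it is a positive multiple of the linear part of $\ell$. In that case it is larger on the other side. The same holds with the sides exchanged. Hence its maximizers over $C^\ell$ form a point or a segment.

It follows that every point of $K\setminus\operatorname{int}C'$ lies in an exposed face of $K$ of dimension at most one. By Lemma 3.2, the barycenters of the non-integral faces of $CG(K)$ lie in $\operatorname{int}C'$. They are sharp by Lemma 3.1, and Theorem 1.7 applies. □

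*Proof of Theorem 1.4.* Write $K_k(r)=SC^k(K(r))$. Call an open interval $J$ *$k$-good* if there are finite sets $D_1,\dots,D_k$ such that
$$K_j(r)=SC_{D_j}(K_{j-1}(r))\qquad\forall j\le k,\ r\in J.$$
Let $E$ be the set of numbers lying in no interval that is $k$-good for all $k$. This set is closed. It suffices to prove the remaining claims about $E$ below each fixed bound on $r$. Intersecting $P$ with a large box, we may therefore assume that $P$ is a polytope.

*Step 1: formulations.* For a compact convex set $X$, let $\widehat X=\{0\}\cup\{(\lambda,\lambda x):\lambda>0,\ x\in X\}$. On $\widehat P$ define $g_r(\lambda,\lambda x)=\lambda(g(x)-r)$ and $g_r(0)=0$. This function is convex and positively homogeneous. It is Lipschitz, uniformly for bounded $r$.

A *formulation* consists of a rational polyhedral cone $T\subseteq\widehat P^m$, for some $m$, and a rational linear map $\Lambda$ into $\mathbb{R}^{n+1}$. It describes the family of cones $\Lambda Y(r)$, where
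$$Y(r)=\{y=(y^1,\dots,y^m)\in T:g_r(y^i)\le0\ \ \forall i\}.$$
Such families are closed under intersection with rational halfspaces through the origin, finite intersections, and Minkowski sums: take products of the cones $T$ and add linear constraints. The cone over $X^\ell$ is the sum of the cones over $X\cap\{\ell\le0\}$ and $X\cap\{\ell\ge1\}$. Hence, on a $k$-good interval, one formulation satisfies $\widehat{K_k(r)}=\Lambda Y(r)$ for all $r$.

*Step 2: exceptional values.* For a formulation and a point $p\in\mathbb{Q}^n$, put
$$I_p(r)=\{i:\ y^i\ne0\text{ for some }y\in Y(r)\text{ with }\Lambda y=(1,p)\}.$$
This set is nondecreasing in $r$, so it changes at finitely many values. Let $E_0$ consist of these values, for all formulations and all $p$, together with the values of $g$ on $P\cap\mathbb{Z}^n$. Then $E_0$ is countable. If $g$ is a rational polynomial, each set $\{r:i\in I_p(r)\}$ is semialgebraic over $\mathbb{Q}$, so $E_0$ consists of algebraic numbers. We show that $E\subseteq E_0$.

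*Step 3: one more round.* Let $r_0\notin E_0$ lie in a $k$-good interval $J$, with formulation $(T,\Lambda)$. We show that $r_0$ lies in a $(k+1)$-good interval.

The operation $X\mapsto X^\ell$ commutes with decreasing intersections of compact convex sets. Therefore $K_k(r_0)=\bigcap_{r>r_0}K_k(r)$. Let $Q=CG(K_k(r_0))$, and let $D_0$ be a finite set of splits whose cuts define $Q$. By compactness, the strict inequalities $\ell<1$, $\ell\in D_0$, hold on $K_k(r)$ for $r$ near $r_0$. Choose $\delta>0$ so that the following hold on the interval $|r-r_0|\le2\delta$:

- $r\in J$ and $SC_{D_0}(K_k(r))\subseteq Q$;
- $I_p(r)$ is constant for every barycenter $p$ of a face of $Q$.

The second property, applied to the vertices, gives $Q\subseteq K_k(r)$. By Proposition 2.4, it now suffices to prove that $K_k(r)$ is $(L,\gamma)$-sharp at each such $p$, with $L$ and $\gamma$ independent of $r$ for $|r-r_0|\le\delta$.

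Fix $p$ and write $I=I_p(r_0)$. By averaging, there is $\bar y\in Y(r_0-2\delta)$ with $\Lambda\bar y=(1,p)$ and $\bar y^i\ne0$ for all $i\in I$. Thus, for some $\eta>0$,
$$g_r(\bar y^i)\le-\eta\qquad\forall i\in I,\ r\ge r_0-\delta.\tag{3}$$
Choose a rational polytope $R$ with $K(r_0+\delta)\subseteq R\subseteq K(r_0+2\delta)$, and put $T'=T\cap\widehat R^m$. Then $Y(r_0+\delta)\subseteq T'\subseteq Y(r_0+2\delta)$.

Let $W$ be the smallest face of the rational polyhedral cone $\Lambda T'$ that contains $(1,p)$. Let $\psi$ be a linear function that is nonnegative on $\Lambda T'$ and vanishes there exactly on $W$. Put $T_0=\{y\in T':\psi(\Lambda y)=0\}$, so that $\Lambda T_0=W$ and $\bar y\in T_0$. We claim that
$$y^i=0\qquad\forall y\in T_0,\ i\notin I.\tag{4}$$
Indeed, $(1,p)$ is in the relative interior of $W$, so $(1,p)=\Lambda(\varepsilon y+y')$ for some $\varepsilon>0$ and $y'\in T_0$. Since $\varepsilon y+y'\in Y(r_0+2\delta)$, we get $\varepsilon y^i+(y')^i=0$ for $i\notin I$. As $\widehat P$ is pointed, (4) follows.

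Let $L=\{x:(1,x)\in\operatorname{span}W\}$. By (3) and (4), $\bar y+\varepsilon y\in Y(r_0-\delta)$ for each $y\in T_0$ and all small $\varepsilon>0$. Applying this to finitely many generators of $T_0$ shows that $K_k(r_0-\delta)$ contains a neighborhood of $p$ in $L$.

Finally, let $|r-r_0|\le\delta$ and $x\in K_k(r)$. Write $(1,x)=\Lambda y$ with $y\in Y(r)$, and put $\omega=\psi(1,x)$. Hoffman's bound gives $y'\in T_0$ with $\|y-y'\|=O(\omega)$. Hence $g_r((y')^i)\le\gamma_1\omega$ for all $i$, with $\gamma_1$ independent of $r$ and $x$. By (3) and (4),
$$y'+(\gamma_1\omega/\eta)\,\bar y\in T_0\cap Y(r).$$
Its image under $\Lambda$ lies in the cone over $K_k(r)\cap L$, at distance $O(\omega)$ from $(1,x)$. Since $P$ is bounded, $\operatorname{dist}(x,K_k(r)\cap L)=O(\omega)$. A fixed multiple of $\psi(1,\cdot)$ therefore proves uniform sharpness.

*Step 4: all rounds.* By induction, $r_0\notin E_0$ lies in a $k$-good interval for each $k$. Choose an interval $[r^-,r^+]$ around $r_0$ on which $K(r)\cap\mathbb{Z}^n$ is constant. Theorem 2.1 and the finiteness of the Chvátal rank [9] give $k$ such that $K_k(r^+)$ is the convex hull of these integer points. By monotonicity, the same is true of $K_k(r)$ throughout the interval. Later rounds change nothing. A $k$-good subinterval around $r_0$ is therefore good for all rounds, and $r_0\notin E$. □

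## 4. Example of a Non-semialgebraic Third Closure

We now prove Theorem 1.3. The example has three parts. The first round flattens the ellipsoid along the variable $u$, but leaves it curved in the other directions. The second round carries this curvature to the edge of a facet $z=0$, which is then not sharp. In the third round, a split on that facet must be tilted more and more as one approaches the facet.

Put $w=y/M$ and work in the coordinates $(s,t,u,w,z)$. Integer points now have $w\in M^{-1}\mathbb{Z}$, and the $w$-coefficient of a split lies in $M\mathbb{Z}$. The ellipsoid is $C=\{\Gamma\le0\}$, where
$$\Gamma=7w^2+s(s-t)+u(u-1)+11t(t-2)+2(z-t)(z-t-1).$$
It is invariant under the unimodular map $s\mapsto t-s$. Let $e_s,\dots,e_z$ be the unit vectors, and put
$$a=0,\qquad b=e_t+e_w,\qquad b'=e_s+e_t+e_w,\qquad h=w-t.$$
The prism $H=\operatorname{conv}\{a,b,b'\}+[0,1]e_u$ lies in $C\cap\{h=z=0\}$ and has integer vertices. The ellipsoid also contains the integer points
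$$e_z,\qquad 2e_t+2e_z,\qquad e_t+je_s\quad(j=-1,0,1,2).\tag{5}$$

A direction $v$ is *feasible* for a convex set at $p$ if $p+\varepsilon v$ lies in the set for small $\varepsilon>0$. A limit of feasible directions is *tangent*. The following lemma contains all we need about the first two rounds. Its proof is in the Appendix.

**Lemma 4.1.** *Let $M$ be sufficiently large, let $K=SC^2(C)$, and let $\sigma\in\{s,t-s\}$.*

1. *There is a constant $\gamma$ such that every point of $K$ satisfies $z\ge0$ and*
$$14h\le\sigma+\gamma\sqrt z,\tag{6}$$
$$14h+\operatorname{dist}(u,[0,1])+\tfrac12|1-t|\le1-\sigma+\gamma z.\tag{7}$$
2. *$K$ contains $(a+b+b')/3+\varepsilon e_w$ for some $\varepsilon\ge1/M$. It also contains a point with $t=1$, $z=0$ and $h>0$.*
3. *The direction $e_w$ is tangent to $K$ at the center $m_\sigma$ of the rectangle $H\cap\{\sigma=0\}$.*

We also use an elementary fact, which is essentially [12, Lemma 2.5]. Let $L$ be an affine subspace containing $p$.

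> **(B)** If $X\supseteq L\cap B(p,2\rho)$ and the gradient of $\ell$ along $L$ has norm at least $1/\rho$, then $X^\ell\supseteq L\cap B(p,\rho)$.

Indeed, from any point of the strip $0<\ell<1$, one reaches both of its boundary hyperplanes within distance $\rho$ along that gradient.

*Proof of Theorem 1.3.* By Theorem 1.2 and [12], $K$ is semialgebraic. If $SC(K)$ were finitely defined, it would be semialgebraic too. Suppose, for a contradiction, that $SC(K)$ is semialgebraic. We use the Tarski-Seidenberg and monotonicity theorems [5].

Write points as $(\xi,h,z)$ with $\xi=(s,t,u)$, so that $H=\Pi\times\{(0,0)\}$ for a three dimensional prism $\Pi$. For $\sigma\in\{s,t-s\}$ and real $N$, put
$$K(\sigma,N)=\operatorname{conv}\{q\in K:(\sigma+Nz)(q)\notin(0,1)\}.$$
Lemma 4.1(3) has the following consequence.

> **(T)** No affine function that vanishes at $m_\sigma$ and decreases along $e_w$ is nonnegative on $K(\sigma,N)$.

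To see this, take points $m_\sigma+\eta e_w+o(\eta)$ of $K$, with $\eta\to0$. By (5), $K$ has a point with $\sigma=-1$ and $z=0$. Moving towards it by $o(\eta)$ puts these points in $\{\sigma+Nz\le0\}$, and the function is negative there.

*Step 1: a curve of smooth boundary points.* Let $\varphi(\xi,z)=\max\{h:(\xi,h,z)\in SC(K)\}$. Since $SC(K)\supseteq\operatorname{conv}(H\cup\{e_z\})$, this concave semialgebraic function is defined and nonnegative for $\xi$ near $(\frac14,\frac12,\frac12)$ and small $z\ge0$. The points where it is not differentiable form a semialgebraic null set. By Fubini's theorem, we can fix $\bar\xi$ very close to $(\frac14,\frac12,\frac12)$ so that $\varphi$ is differentiable at $(\bar\xi,\varepsilon)$ for all small $\varepsilon>0$. At $p_\varepsilon=(\bar\xi,\varphi(\bar\xi,\varepsilon),\varepsilon)$, the set $SC(K)$ then has a unique supporting inequality, up to scaling. Write it as
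$$c_\varepsilon:=A_\varepsilon(\xi)+\mu_\varepsilon z-h\ge0,$$
with $A_\varepsilon$ affine.

The split $s$, together with (6) and (7), gives $\varphi(\bar\xi,\varepsilon)\to0$ as $\varepsilon\to0$. Validity on $H$ gives $A_\varepsilon\ge0$ on $\Pi$, so $\|A_\varepsilon\|=O(A_\varepsilon(\bar\xi))$. Validity at $e_z$ gives $\mu_\varepsilon\ge-A_\varepsilon(0)$. Since $\varphi(\bar\xi,\varepsilon)=A_\varepsilon(\bar\xi)+\mu_\varepsilon\varepsilon$, we conclude that
$$A_\varepsilon\to0,\qquad\mu_\varepsilon\varepsilon\to0.\tag{8}$$

Let $F=K\cap\{z=0\}$. It contains $H$ and points with either sign of $h$. So for each $\xi\in\operatorname{int}\Pi$, the set $K$ contains a neighborhood of $(\xi,0,0)$ in $\{z\ge0\}$. In particular, $p_\varepsilon\in\operatorname{int}K$ for small $\varepsilon$.

*Step 2: only the splits $\sigma+Nz$ matter.* Suppose a split $\ell$ has $F^\ell\subseteq\{h\le0\}$. Then $0<\ell<1$ on $F\cap\{h>0\}$, so $\ell$ takes only the values $0$ and $1$ at the vertices of $H$. After possibly replacing $\ell$ by $1-\ell$, its restriction to $z=0$ is $\ell_0+jMh$, with $j\in\mathbb{Z}$ and $\ell_0\in\{0,u,t,s,t-s\}$. The first point in Lemma 4.1(2) forces $j=0$ and excludes $0$ and $u$. The second excludes $t$. Thus $\ell=\sigma+Nz$ with $N\in\mathbb{Z}$.

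For every other split, $F^\ell$ contains $H$, the point $e_t$, and a point with $h>0$. It therefore contains a neighborhood of $(\bar\xi,0,0)$ in $\{z=0\}$. By (B), one neighborhood works for all these splits, because only finitely many restrictions of splits to $z=0$ have small gradient and cut $F$. Adding $e_z$ shows that, for small $\varepsilon$, the point $p_\varepsilon$ is interior to all these sets $K^\ell$.

By (B) again, only finitely many splits matter near $p_\varepsilon\in\operatorname{int}K$. Hence $p_\varepsilon$ is on the boundary of $K(\sigma,N)$ for some $\sigma$ and some integer $N$. Uniqueness of the supporting inequality shows that $(N,\varepsilon)$ belongs to the semialgebraic set
$$S_\sigma=\{(N,\varepsilon)\in\mathbb{R}^2:\ p_\varepsilon\in K(\sigma,N),\ \ c_\varepsilon\ge0\text{ on }K(\sigma,N)\}.$$
For any $(N,\varepsilon)\in S_\sigma$, the nonempty set $K\cap\{c_\varepsilon<0\}$ lies in the strip $0<\sigma+Nz<1$. Taking closures,
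$$0\le\sigma+Nz\le1\quad\text{on }K\cap\{c_\varepsilon\le0\}.\tag{9}$$

*Step 3: for small $\varepsilon$, at most one real $N$ has $(N,\varepsilon)\in S_\sigma$.* Suppose instead that $N<N'$ both do, along a sequence $\varepsilon\to0$. Fix $\xi\in\operatorname{int}\Pi$ and a small $\eta>0$. By (8), the point $(\xi,\eta,\varepsilon)$ eventually lies in $K\cap\{c_\varepsilon<0\}$. Thus $0<\sigma(\xi)+N'\varepsilon<1$ eventually. Since $\sigma(\xi)$ can be any number in $(0,1)$, we get $N'\varepsilon\to0$.

Write $p_\varepsilon=(1-\lambda)p^0+\lambda p^1$, with $p^i\in K$ and $(\sigma+N'z)(p^i)=i$. Then $\lambda\to\sigma(\bar\xi)$, which is close to $\frac14$, and $c_\varepsilon(p^0)=c_\varepsilon(p^1)=0$. Applying (9) for $N$ at $p^0$ gives $z(p^0)=0$. Hence $\sigma(p^0)=0$, and (6) gives $h(p^0)\le0$. It follows that $h(p^1)\ge0$, $z(p^1)\to0$ and $\sigma(p^1)\to1$.

By (7), $\xi(p^1)$ approaches the edge $\Pi\cap\{\sigma=1\}$, on which $t=1$ and $0\le u\le1$. So $t(p^0)$ is eventually near $\frac13$, and $u(p^0)$ is near $[\frac13,\frac23]$. Thus $\xi(p^0)$ lies in the relative interior of $\Pi\cap\{\sigma=0\}$. But $A_\varepsilon(\xi(p^0))=h(p^0)\le0$, while $A_\varepsilon\ge0$ on $\Pi$. Therefore $A_\varepsilon$ vanishes on this rectangle, and $c_\varepsilon(m_\sigma)=0$. This contradicts (T).

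*Step 4: the contradiction.* By Step 3, each $S_\sigma$ is the graph of a partial semialgebraic function of $\varepsilon$ near $0$. On a small interval $(0,\varepsilon_0)$, each of the two functions is nowhere defined, constant, or strictly monotone. By Step 2, at every $\varepsilon$ one of them has an integer value. A strictly monotone function does so only countably often. Hence there are $\sigma$ and a fixed integer $N$ with $(N,\varepsilon)\in S_\sigma$ for all small $\varepsilon$.

We have $\mu_\varepsilon\to+\infty$. Otherwise (8) would give a limit $\mu z-h$ that is nonnegative on $K(\sigma,N)$, contrary to (T).

Now $p_\varepsilon\in SC(K)\subseteq K(\sigma,N+1)$. Write it as a proper convex combination of points $p^0,p^1\in K$ with $(\sigma+(N+1)z)(p^i)=i$. At $p^0$ we have $\sigma+Nz=-z\le0$. So $c_\varepsilon(p^0)\ge0$, and by (9) equality forces $z(p^0)=0$.

At $p^1$ we have $1-\sigma=(N+1)z$. Then (7) gives a constant $\gamma'>0$, independent of $\varepsilon$, such that
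$$h+\operatorname{dist}(\xi,\Pi)/\gamma'\le\gamma'z\qquad\text{at }p^1.$$
For small $\varepsilon$, (8) gives $A_\varepsilon(\xi)\ge-\operatorname{dist}(\xi,\Pi)/\gamma'$ for all $\xi$. Therefore $c_\varepsilon(p^1)\ge(\mu_\varepsilon-\gamma')z(p^1)$, with $\mu_\varepsilon>\gamma'$.

Since $c_\varepsilon(p_\varepsilon)=0$, we conclude that $z(p^0)=z(p^1)=0$. This contradicts $z(p_\varepsilon)=\varepsilon>0$. □

## 5. Observations and Open Questions

Theorem 1.7 has two further immediate consequences. First, if $C$ is a strictly convex body and $P$ is a rational polyhedron, then Lemmas 3.1 and 3.2 apply to $P\cap C$. Its first split closure is therefore finitely defined, which is the extension discussed in [12, Section 4]. Second, in the plane every proper exposed face has dimension at most one. Hence all split closures of every planar compact convex set are finitely defined. We do not know whether Theorem 1.3 has an analogue in dimension three or four.

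The failure in Theorem 1.3 is temporary, since a later split closure of the ellipsoid equals its integer hull. It is also unstable. By Theorem 1.4, replacing the right-hand side $0$ by any transcendental number makes every round finitely defined. It remains open whether the set $E$ can have accumulation points.

Our positive results rely on the polytope $CG(K)$, and we make no claim about problems with continuous variables. Extending Theorem 1.4 to that setting would require a different polytope, or a different way to compare cuts.

## Appendix A: The First Two Closures of the Ellipsoid

Write $K_1=SC(C)$, $K=SC(K_1)$ and $\Gamma_0=\Gamma-u(u-1)$. For an integer linear form $\pi$, let $X^\pi$ be the intersection of the sets $X^{\pi-\pi_0}$ over $\pi_0\in\mathbb{Z}$. It is the convex hull of the points of $X$ at which $\pi$ is an integer. Call $\pi$ *coarse* if $\pi_w=0$. Otherwise $|\pi_w|\ge M$.

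The gradients of $\Gamma_0$ at $a,b,b'$, in the coordinates $(s,t,w,z)$, are
$$\nu_a=(0,-20,0,-2),\qquad\nu_b=(-1,6,14,-6),\qquad\nu_{b'}=(1,5,14,-6).$$
Let $C_0=C\cap\{u=0\}$. Since $C$ contains $C_0$ and $C_0+e_u$, we have
$$SC^k(C)\supseteq SC^k(C_0)+[0,1]e_u.\tag{10}$$

**Lemma A.1.** *There is $\varepsilon>0$ such that the following hold for all large $M$.*

1. *$m+\varepsilon e_w\in SC(C_0)$ for the midpoint $m$ of each edge of $\operatorname{conv}\{a,b,b'\}$.*
2. *$(a+b+b')/3+\varepsilon e_w\in SC^2(C_0)$.*

*Proof of 1.* We work in $\{u=0\}$. Let $[p,p']$ be the edge. The open segment $(p,p')$ is interior to $C_0$. By (B), for large $M$ only a fixed finite set of coarse forms matters near $m$. It thus suffices to show that $e_w$ is feasible for $C_0^\pi$ at $m$, for each coarse $\pi$.

If $|\pi(p'-p)|\ne1$, then $\pi$ is an integer at some point of $(p,p')$. There $e_w$ is feasible for $C_0^\pi$, and by convexity it is feasible at $m$.

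Let $|\pi(p'-p)|=1$. A coarse form in $\operatorname{span}\{\nu_a,\nu_b\}$ or $\operatorname{span}\{\nu_a,\nu_{b'}\}$ is an integer multiple of $10t+z$. A coarse form in $\operatorname{span}\{\nu_b,\nu_{b'}\}$ is an integer multiple of $2s-t$. Hence $\pi\notin\operatorname{span}\{\nu_p,\nu_{p'}\}$, and $\nu_p,\nu_{p'}$ are linearly independent on $\ker\pi$. We can therefore write
$$e_w=v+v',\qquad v,v'\in\ker\pi,\qquad\langle\nu_p,v\rangle<0,\qquad\langle\nu_{p'},v'\rangle<0.\tag{11}$$
For small $\eta>0$, the points $p+\eta v$ and $p'+\eta v'$ lie in $C_0^\pi$. Their midpoint is $m+\eta e_w/2$.

*Proof of 2.* Let $X\subseteq SC(C_0)$ be the convex hull of $a,b,b',e_t$ and the three points from Part 1. This polytope does not depend on $M$, and $(a+b+b')/3$ is in its relative interior. By (B), it again suffices to treat one coarse $\pi$ at a time.

The values of $\pi$ at $a,b,b'$ are integers. Either two of them are equal, or one lies strictly between the others. In both cases $\pi$ is an integer at a relative interior point of an edge. The direction $e_w$ is feasible for $X^\pi$ there, and hence at the centroid. Finally, decrease $\varepsilon$ to serve both parts. □

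**Lemma A.2.** *Let $M$ be large, let $p\in\{a,b,b'\}$, and let $v$ satisfy $v_u=0$ and $\langle\nu_p,v\rangle<0$. If $p=a$, assume that $v_s=0$, $v_t\ge0$ and $v_t+v_z\ge0$. Otherwise assume that $v_z\ge v_t$. Then $v$ is feasible for $K_1$ at $\bar p=p+e_u/2$.*

*Proof.* Since $K_1$ is finitely defined, it suffices to treat each $C^\pi$. The open segment $(p,p+e_u)$ is interior to $C$, and its endpoints are integer. We may assume that $\pi_u\ge0$.

If $\pi_u\ge2$, a hyperplane on which $\pi$ is an integer crosses this open segment. Then $\bar p\in\operatorname{int}C^\pi$.

If $\pi_u=1$, put $v^0=v-\pi(v)e_u\in\ker\pi$. The derivatives of $\Gamma$ along $v^0$ at $p$ and at $p+e_u$ are $\langle\nu_p,v\rangle\pm\pi(v)$. One of them is negative, so $v^0$ is feasible for $C^\pi$ at an endpoint, and hence at $\bar p$. So are $\pm e_u$, and therefore so is $v$.

If $\pi_u=0$, then $C^\pi$ contains a neighborhood of $\bar p$ in $\bar p+\ker\pi$. Changing the sign of $\pi$ if necessary, we may assume that $\pi(v)<0$. We are done if some $q\in C$ has $\pi(q-p)\le-1$. Suppose, then, that
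$$\pi(q-p)>-1\qquad\forall q\in C.\tag{12}$$
For large $M$ we have $\bar p\pm e_w/M\in C$, so $\pi$ is coarse. We use the points (5) and the points
$$f=\tfrac34e_t-e_z,\qquad f'=\tfrac54e_t-\tfrac12e_z,$$
at which $\Gamma=-11/16$.

For $p=a$, applying (12) to $e_t$, $e_z$ and $f$ gives $0\le\pi_z\le\pi_t$. Hence $\pi(v)\ge0$, a contradiction.

For $p\in\{b,b'\}$, the points $e_t+je_s$ give $\pi_s=0$. Write $\pi=i(z-t)+jt$ with $i,j\in\mathbb{Z}$. The points $a$ and $2e_t+2e_z$ give $i\ge|j|$. The points $f$ and $f'$ give $3i+|j|<4$. Thus $j=0$ and $i\ge0$, so again $\pi(v)\ge0$. □

*Proof of Lemma 4.1.* By symmetry, we may take $\sigma=s$.

*Proof of 1.* At points of $C$ with integer $u$ we have $\Gamma_0\le0$, so $\Gamma_0\le0$ on $K_1$. Together with $\Gamma\le0$, this gives
$$\Gamma_0+\operatorname{dist}(u,[0,1])\le0\qquad\text{on }K_1.\tag{13}$$
If $z-t\le-2$, then $\Gamma\ge12-\frac{484}{43}-\frac14>0$. Hence the Chvátal-Gomory cut $z\ge t-1$ holds on $K_1$.

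The inequalities $z\ge0$, (6) and (7) define a convex set. It therefore suffices to check them on $K_1\cap\{t\le0\}$ and on $K_1\cap\{t\ge1\}$. Both sets are bounded.

Let $t\le0$. The function $\Gamma_0$ is a positive definite quadratic form in $(s,t,w,z)$, plus $-20t-2z$. So (13) shows that $z\ge0$ and that $s$, $t$, $w$ and $\operatorname{dist}(u,[0,1])$ are all $O(\sqrt z)$. This gives (6). It also gives (7), since $\frac12+O(\sqrt z)\le1+O(z)$.

Let $t\ge1$. Then $0\le t-1\le z$, so $\Gamma_0=7(w^2-1)-s(1-s)+O(z)$. Since $14(w-1)\le7(w^2-1)$, inequality (13) gives
$$14h+\operatorname{dist}(u,[0,1])\le s(1-s)+O(z)\le\min\{s,1-s\}+O(z).$$
Both (6) and (7) follow.

*Proof of 2 and 3.* The first point of Part 2 is given by Lemma A.1 and (10), once $M\ge1/\varepsilon$.

For the remaining claims, let $[p,p']$ be $[a,b]$ or $[b,b']$, and let $m$ be the center of the rectangle $[p,p']+[0,1]e_u$. We show that $e_w$ is tangent to $K$ at $m$ in the first case, and feasible in the second. By Theorem 1.2, $K$ is a finite intersection of sets $K_1^\pi$. These have a common interior point, since the integer hull of $C$ is full dimensional. By [19, Theorem 6.5], it suffices to treat each $K_1^\pi$.

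By Lemma A.1 and (10), $K_1$ contains $m+[0,\varepsilon]e_w$. Also, $e_w$ is feasible for $K_1$ at every point of $(p,p')+[0,1]e_u$.

If $\pi$ is not coarse, it is an integer at some point of $m+(0,\varepsilon]e_w$. If $\pi$ is coarse, it is an integer at some point of $(p,p')+[0,1]e_u$, unless $\pi_u=0$ and $|\pi(p'-p)|=1$. In all these cases, $e_w$ is feasible for $K_1^\pi$ at $m$. It remains to treat coarse $\pi$ with $\pi_u=0$ and $\pi(p'-p)=1$.

For $[a,b]$ we have $\pi_t=1$. Put $v=e_z$ if $\pi_z=0$, and $v=e_t-e_z/\pi_z$ otherwise. For every $\lambda>0$, the direction $v+\lambda e_w$ lies in $\ker\pi$ and satisfies the hypotheses of Lemma A.2 at $a$. It is therefore feasible for $K_1^\pi$ at $a+e_u/2$, and hence at $m$. Letting $\lambda\to\infty$ proves Part 3.

For $[b,b']$ we have $\pi_s=1$. Put $v^0=e_t+e_z-(\pi_t+\pi_z)e_s\in\ker\pi$. Then
$$\langle\nu_{b'}-\nu_b,v^0\rangle=-2(\pi_t+\pi_z)-1\ne0,$$
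while $\nu_b$ and $\nu_{b'}$ both have $w$-component $14$. They are thus linearly independent on $\operatorname{span}\{v^0,e_w\}$, and (11) has a solution $v,v'$ in this plane. Both vectors have equal $t$- and $z$-components. By Lemma A.2, they are feasible for $K_1^\pi$ at $b+e_u/2$ and $b'+e_u/2$, respectively. Averaging shows that $e_w$ is feasible at $m$, which gives the second point of Part 2. □
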